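# Understanding Greedy Reranking for Intrinsic Diversity: A Tight Guarantee under Cosine Similarity

Claude

*Autonomous unpublished manuscript*

A user with an intrinsically diverse need wants results on many aspects of one topic. Raman et al. [2014] serve such needs by ranking document-aspect pairs, discounting each pair exponentially, at a rate γ, in its largest cosine similarity to an earlier aspect. They proved that their greedy algorithm, DynRR, attains a fraction $e^{-\gamma}/2$ of the optimum. We show that its worst-case ratio, over all term-frequency snippets, relevance scores and ranking lengths, is $\Theta(e^{-\gamma/4}(1+\gamma)^{-3/2})$. Our guarantee is strictly better than theirs for every γ > 0. We also show that the exponent 1/4 is optimal among efficient algorithms. Unless NP ⊆ BPP, for no fixed γ, ε > 0 can a polynomial-time algorithm attain the ratio $e^{-\gamma/4}+\varepsilon$ when the ranking length is part of the input. The main step is a randomized reduction that nearly preserves the independence ratio of a bounded-degree graph while turning it into an induced subgraph of a Hamming graph.

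## 1. INTRODUCTION

Someone planning a trip may need pages on flights, lodging and local transport, although the topic of the search is never in doubt. Needs of this kind are called *intrinsically diverse* [Radlinski et al. 2009]. The DynRR method of Raman et al. [2013, 2014] addresses them by pairing each ranked document with an aspect of the topic. It builds the ranking greedily and penalizes aspects that resemble earlier ones. A parameter γ sets the strength of the penalty.

The known guarantee for DynRR is $e^{-\gamma}/2$ [Raman et al. 2014, Theorem 6.2]. This does not explain why attending to diversity helps. Every discount lies between $e^{-\gamma}$ and 1, so a maximum-weight matching that ignores diversity already attains $e^{-\gamma}$.

We study two questions: how well DynRR performs in the worst case, and whether another efficient method could do much better. Both answers depend on the fact that the objective uses *cosine* similarity. Only a bounded number of aspects in a ranking can be closer to a given vector than to all of their own predecessors by a fixed margin above 1/4. This lets us divide the exponent of the guarantee by four without changing the algorithm (Table I). We then give instances that match the new guarantee up to a constant factor. Finally, assuming NP ⊄ BPP, we show that no polynomial-time algorithm has a better exponent for unrestricted ranking lengths.

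**Table I. Upper Bounds on the Ratio of the Optimum to the Value Obtained**

| γ | DynRR [Raman et al. 2014] | Matching | DynRR (Theorem 4.1) |
|---|---|---|---|
| 1 | 5.44 | 2.72 | 4.84 |
| 3 | 40.2 | 20.1 | 29.6 |
| 10 | 44,053 | 22,027 | 3,584 |
| 20 | 9.8 × 10⁸ | 4.9 × 10⁸ | 1.1 × 10⁵ |

*Note:* The last two rows use Eq. (3) with η = 1/8 and η = 1/16. For small γ, the matching bound remains the best of the three.

## 2. RELATED WORK

The penalty in DynRR derives from maximal marginal relevance [Carbonell and Goldstein 1998]. Approximation guarantees are known for several other diversity objectives. These include max-min dispersion [Ravi et al. 1994], its versions with utilities [Fahrbach et al. 2024] or fairness constraints [Mestre et al. 2026], max-sum diversification [Borodin et al. 2012], and sequential diversification [Wang et al. 2024]. In our setting, similarity appears in an exponent and multiplies an item's weight, so additive errors in similarity are what matter. We know of no earlier improvement to the exponent of Raman et al. [2014].

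Our analysis of DynRR combines the usual charging argument for greedy algorithms [Fisher et al. 1978] with an ordered version of the second-moment bound of Johnson [1962]. Our hardness proof starts from bounded-degree independent set [Alon et al. 1995]. It uses the dense model method of Green and Tao [2008], in the minimax form due to Gowers [2010] and Reingold et al. [2008], and the box inequality of Babai et al. [1992]. Conlon et al. [2015] use such tools for tuples whose projections lie in sparse pseudorandom sets, a setting close to our filter.

**RELATION to Raman et al. [2014].** We keep their objective and algorithm, and add three results. (1) The guarantee of DynRR improves from exponent γ to exponent γ/4 (Section 4.1). (2) The new guarantee, including its polynomial factor, is tight up to a constant (Section 4.2). (3) Its exponent is optimal in polynomial time unless NP ⊆ BPP (Section 5).

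## 3. THE RERANKING PROBLEM

The input consists of a query $q$, a length $n$, at least $n$ documents, and at least $n$ aspects (related queries). Each aspect $a$ has a snippet, whose normalized term-frequency vector $x_a$ is a nonnegative unit vector. A *ranking* is a list $y=(d_1,a_1),\dots,(d_n,a_n)$ that repeats no document and no aspect. The *redundancy* of position $i$ is
$$s_i=\max_{j<i}\langle x_{a_i},x_{a_j}\rangle,\qquad s_1=0 .$$

Given relevance probabilities $R(\cdot|\cdot)$ and parameters β > 0 and λ ∈ [0, 1], put
$$\gamma=\beta(1-\lambda),\qquad w(d,a)=R(d|q)\,R(d|a)\,e^{\beta\lambda\,\mathrm{Sim}(a,\mathrm{Snip}(q))},$$
where the last factor uses the cosine similarity between the text of $a$ and the snippet of $q$. The objective of Raman et al. [2014, Eq. (2)] is then
$$F(y)=\sum_{i=1}^n w(d_i,a_i)\,e^{-\gamma s_i}.\tag{1}$$
We call the $i$th term the *gain* of position $i$ and write OPT for the maximum of $F$.

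Snippets and relevance probabilities are arbitrary inputs. Any nonnegative weights can therefore occur, up to scaling: take $R(d|q)=1$, and let the aspect texts share no word with the snippet of $q$.

> **ALGORITHM 1: DynRR** [Raman et al. 2014]
>
> 1. Start with the empty ranking.
> 2. Repeat $n$ times: among the pairs whose document and aspect are both unused, append one of largest gain.

We write ALG for the value of the output. Ties may be broken arbitrarily.

## 4. THE APPROXIMATION RATIO OF GREEDY RERANKING

### 4.1. How Much Does Cosine Similarity Help?

Suppose DynRR selects an aspect that has similarity $t$ to many aspects of an optimal ranking. Their average similarity to each other is then at least about $t^2$, so the optimum already pays a penalty for them. The additional penalty caused by the greedy choice is governed by $t-t^2\le 1/4$. The following theorem makes this precise.

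**THEOREM 4.1.** *For every instance of Eq. (1), every γ ≥ 0 and every η > 0,*
$$\mathrm{OPT}\le\big(e^{\gamma}+e^{3\gamma/4}\big)\,\mathrm{ALG},\tag{2}$$
$$\mathrm{OPT}\le\Big(2+\frac4\eta+\frac{\pi}{\sqrt{2\eta^3}}\Big)e^{(1/4+\eta)\gamma}\,\mathrm{ALG}.\tag{3}$$
*In particular, $\mathrm{OPT}\le 23(1+\gamma)^{3/2}e^{\gamma/4}\,\mathrm{ALG}$.*

Appendix A gives the proof. Eq. (2) improves on the factor $2e^\gamma$ for every γ > 0, while Eq. (3) improves the exponent.

### 4.2. Is the Analysis Tight?

Both the exponential and the polynomial factor are needed.

**THEOREM 4.2.** *There is an absolute constant $C$ such that, for every γ ≥ 0, some instance of Eq. (1) with positive optimum has*
$$\mathrm{ALG}\le C(1+\gamma)^{-3/2}e^{-\gamma/4}\,\mathrm{OPT}.$$

The instances, whose length grows with γ, are constructed in Appendix B.

## 5. CAN ANOTHER ALGORITHM DO BETTER?

We now consider arbitrary efficient algorithms.

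**THEOREM 5.1.** *Fix β and λ with γ > 0, and fix ε > 0. Unless NP ⊆ BPP, no randomized polynomial-time algorithm finds a ranking of expected value at least $(e^{-\gamma/4}+\varepsilon)\mathrm{OPT}$ on all instances, with $n$ part of the input. This holds even when all weights are equal and all term frequencies are 0 or 1.*

The difficulty is geometric. We need hard independent-set instances in which adjacent vertices have cosine similarity 1/2 and all other pairs have similarity at most 1/4.

Hamming graphs have such representations. View a set of words $P\subseteq\Sigma^\ell$ as a graph in which two words are adjacent when they differ in exactly one position. The function $2^{-\text{Hamming distance}}$ is a cosine similarity with the required values. Let α denote the *independence ratio*, the size of a largest independent set divided by the number of vertices.

**THEOREM 5.2.** *For every fixed Δ ≥ 1 and ε > 0, there are a constant ℓ and a randomized polynomial-time algorithm with the following property. Given a graph $G$ of maximum degree at most Δ, it outputs an alphabet Σ and a set $P\subseteq\Sigma^\ell$ such that $|\alpha(P)-\alpha(G)|\le\varepsilon$ with probability at least 1 − ε.*

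Both theorems are proved in Appendix C. We also show there that the cosine structure is essential: for arbitrary similarities in [0, 1], the matching ratio $e^{-\gamma}$ is optimal unless NP ⊆ BPP.

## 6. LIMITATIONS AND FUTURE WORK

Theorems 4.1 and 5.1 leave a factor $O((1+\gamma)^{3/2})$ between the algorithm and the hardness bound. By Theorem 4.2, a better analysis of DynRR cannot remove it. It also remains open whether our reduction can be made deterministic. Both negative results use long rankings and synthetic snippets, so they do not predict performance on a ten-result page.

## 7. CONCLUSIONS

We determined the worst-case ratio of DynRR up to a constant factor. Under cosine similarity its exponent is a quarter of the one previously proved. For unrestricted ranking lengths, no polynomial-time method has a better exponent unless NP ⊆ BPP.

## APPENDIXES

## A. APPROXIMATION GUARANTEE

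### A.1. An Ordered Packing Bound

Fix a ranking with vectors $x_1,\dots,x_n$ and redundancies $s_1,\dots,s_n$. A unit vector $g$ *κ-crowds* position $j$ if $\langle g,x_j\rangle>s_j+\kappa$.

**LEMMA A.1.** *A unit vector $(1/4+\eta)$-crowds at most $B(\eta)=4/\eta+\pi/\sqrt{2\eta^3}$ positions, and 3/4-crowds at most one.*

PROOF. Put $\kappa=1/4+\eta$ and $t_j=\langle g,x_j\rangle$. Consider $m\ge1$ crowded positions whose values $t_j$ lie in an interval of length $2\eta$. Let $\bar t>\kappa$ be the mean of these values. All sums below run over these positions.

Any threshold separates at most $m^2/4$ pairs, so $\sum_{i<j}|t_j-t_i|\le m^2\eta/2$. Hence
$$2\sum_{i<j}t_j\le m(m-1)\bar t+m^2\eta/2 .$$
For $i<j$ we have $\langle x_i,x_j\rangle\le s_j<t_j-\kappa$. Therefore
$$m^2\bar t^{\,2}\le\Big\|\sum_j x_j\Big\|^2\le m+m^2(\bar t-\kappa+\eta/2),$$
which gives $m\le 1/\big((\bar t-\tfrac12)^2+\eta/2\big)$.

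Tile each side of 1/2 with intervals of length $2\eta$. The number of crowded positions is at most
$$2\sum_{k\ge0}\frac1{4k^2\eta^2+\eta/2}\le\frac4\eta+2\int_0^\infty\frac{du}{4u^2\eta^2+\eta/2}=B(\eta).$$

If $g$ were to 3/4-crowd two positions $i<j$, then $\langle x_j,g-x_i\rangle>3/4$. This contradicts $\|g-x_i\|^2=2-2t_i<1/2$. ∎

### A.2. Proof of Theorem 4.1

PROOF. Let $g_i$ be the vector selected at greedy step $i$ and $\delta_i$ its gain. Available pairs only disappear and their gains only fall, so $\delta_1\ge\dots\ge\delta_n$. Fix an optimal ranking, with gains $v_1,\dots,v_n$.

Say that step $i$ *spoils* optimal position $j$ if it uses that position's document or aspect, or if $g_i$ $(1/4+\eta)$-crowds it. Each step spoils at most $b=2+\lfloor B(\eta)\rfloor$ positions. Let $i(j)$ be the first step that spoils $j$, or $n$ if there is none. The $r$th smallest of the numbers $i(j)$ is at least $\lceil r/b\rceil$, so
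$$\sum_j\delta_{i(j)}\le b\cdot\mathrm{ALG}.\tag{4}$$
At step $i(j)$, the $j$th optimal pair is available and would have redundancy at most $s_j+1/4+\eta$. Thus $v_j\le e^{(1/4+\eta)\gamma}\delta_{i(j)}$, which proves Eq. (3). The final claim of the theorem follows by taking $\eta=1/(1+\gamma)$, since $e(6+\pi/\sqrt2)<23$.

For Eq. (2), let a step spoil a position only by using its document or aspect. Then Eq. (4) holds with $b=2$. If no $g_i$ with $i<i(j)$ 3/4-crowds $j$, then $v_j\le e^{3\gamma/4}\delta_{i(j)}$. If some such $g_i$ does, then
$$v_j\le e^\gamma\delta_{i(j)}\le e^{3\gamma/4}\delta_{i(j)}+(e^\gamma-e^{3\gamma/4})\delta_i .$$
By Lemma A.1, each $i$ occurs in this way for at most one $j$. Summing over $j$ proves Eq. (2). ∎

## B. TIGHT INSTANCES

### B.1. Proof of Theorem 4.2

PROOF. By enlarging $C$ we may assume γ ≥ 400. Let $m=2^h$ be a power of 4 with $\gamma\le m<4\gamma$, and put $z_l=\sqrt{2^l/m}$ for $0\le l\le h$.

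*Auxiliary vectors.* Take independent fair bits $\xi_{l,k}$, indexed by $1\le l\le h$ and residues $k$ modulo $2^l$. For $p\in\{0,1\}^l$ with $0\le l\le h$, define
$$u_{k,p}=2^{l/2}\,\mathbf 1\big[(\xi_{1,k},\dots,\xi_{l,k})=p\big].$$
This is a nonnegative unit vector in $L^2$ of a finite probability space, and it depends on $k$ only modulo $2^l$. If $p$ has length $h$ and $p'$ is its prefix of length $l$, then $\langle u_{k,p},u_{k,p'}\rangle=z_l$.

Now let $p,p'$ both have length $h$, and let $0\le k'<k<m$. If $2^l$ is the largest power of 2 dividing $k-k'$, the two defining events share exactly $l$ bits. Hence
$$\langle u_{k,p},u_{k',p'}\rangle\le 2^l/m\le(k-k')/m.\tag{5}$$

*The instance.* Take $T=\lceil e^\gamma\rceil$ orthogonal copies of this space and one further coordinate vector $\mathbf r$. Each aspect has positive weight with a single document of its own. There are three kinds of aspects.

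- The *root* has vector $\mathbf r$ and weight $3e^\gamma$.
- In each copy, for $0\le k<\sqrt m$ and $p\in\{0,1\}^h$, a *target* has vector $c_k\mathbf r+\sqrt{1-c_k^2}\,u_{k,p}$ and weight $e^{\gamma c_k}$. Here $c_k=\frac12+\frac{2k}m\le0.6$.
- In each copy, for $0\le l\le h$, each residue $k$ modulo $2^l$ and $p\in\{0,1\}^l$, a *level-$l$ decoy* has vector $\sqrt{1-z_l^2/64}\,\mathbf r+(z_l/8)u_{k,p}$ and weight $e^\gamma\tau_l$. Here $\tau_l=2\exp(-0.045\gamma z_l^2)$.

Let $n=Tm^{3/2}$, the number of targets.

*The optimum.* Rank the targets by increasing $k$. Distinct targets with the same $k$ have similarity $c_k^2$. For $k'<k$, Eq. (5) bounds the similarity by $c_kc_{k'}+(k-k')/m\le c_k^2$. Since $c_k-c_k^2\ge\frac14-\frac4m$,
$$\mathrm{OPT}\ge Tm^{3/2}e^{\gamma/4-4}.$$

*The greedy ranking.* DynRR first takes the root, after which every target has gain at most 1. For each $l$, every target has a level-$l$ decoy with similarity at least
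$$c_k(1-z_l^2/64)+0.8\,z_l^2/8\ge c_k+0.09z_l^2 .$$
So once all level-$l$ decoys are taken, every target has gain at most $\exp(-0.09\gamma z_l^2)$.

Let $l$ be the lowest level that still has an unused decoy. That decoy has gain at least $\tau_l$. If $l=0$, then $\tau_0\ge2e^{-0.045}>1$. If $l\ge1$, then $\tau_l=2\exp(-0.09\gamma z_{l-1}^2)$. In both cases it beats every target. There are more than $n$ decoys, so DynRR never takes a target.

After the root is taken, a level-$l$ decoy has gain at most $\tau_le^{\gamma z_l^2/64}\le2\exp(-0.007\cdot2^l)$. Thus
$$\mathrm{ALG}\le3e^\gamma+2T\sum_{l\ge0}4^l\exp(-0.007\cdot2^l)=O(T).$$

The comparisons that favor the root and the decoys are strict. They therefore survive when the directions are approximated closely enough by nonnegative integer vectors, which serve as term frequencies. ∎

## C. HARDNESS OF APPROXIMATION

We prove one filtering lemma and apply it twice. Notation in Sections C.1 and C.2 is local to them. Inner products and norms of functions use the uniform probability measure unless marked otherwise.

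### C.1. A Filter That Preserves the Independence Ratio

A *frame* for a graph $H=(V,E)$ consists of the following data.

- A finite $\mathbb F_2$-vector space $Y$, a linear map σ on $Y^K$, and a map $\Phi:V\to\operatorname{im}\sigma$. The set of *points* is $\Omega=\{(v,x):\sigma x=\Phi(v)\}$. We call $v$ the vertex and $x$ the position of a point.
- Subgraphs $H_1,\dots,H_K$ of $H$ on $V$, of maximum degree at most Δ, where Δ ≥ 1.
- For each edge $uv$ of $H_j$, a set $S_{j,uv}\subseteq Y^K$ of $D$ nonzero *shifts*. Each shift $s$ is supported on coordinate $j$ and satisfies $\sigma s=\Phi(u)+\Phi(v)$.

A *move* joins $(u,x)$ to $(v,x+s)$ for $s\in S_{j,uv}$. Define $W=\frac1K\sum_jW_j$, where
$$W_jg(u,x)=\frac1\Delta\sum_{v:\,uv\in H_j}\ \mathbb E_{s\in S_{j,uv}}\,g(v,x+s).$$
A *$j$-slab* is obtained by prescribing all coordinates of the position except the $j$th. We require two properties, with parameters $N$ and Λ.

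**(F1)** Each slab involves at most $N$ vertices of $H$ and contains at most $|\Omega|/D$ points.

**(F2)** Every $g:\Omega\to[0,1]$ satisfies $\mathbb Eg\le\alpha(H)+\Lambda\langle g,Wg\rangle$.

*The filter.* Add dummy edges, each with a single endpoint, until every vertex has exactly Δ incident edges in each $H_j$. Call real and dummy edges *links*, and put $R=\Delta N$. Independently, each $j$-slab picks at most one link of $H_j$. Each link incident to one of its vertices is picked with probability $1/R$, which is possible by (F1).

Keep a point if its vertex is an endpoint of the picked link in all $K$ of its slabs. This happens with probability $N^{-K}$. Let $H^*$ be the graph of moves between kept points.

**LEMMA C.1.** *For all ε, Λ > 0 there is $K_0$ such that, for every $K\ge K_0$, there is $C$ with the following property. For any frame with these values of $K$ and Λ and with $D\ge(2\Delta N)^C$, with probability at least 1 − ε,*
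$$|V(H^*)|=(1\pm\varepsilon)N^{-K}|\Omega|\quad\text{and}\quad|\alpha(H^*)-\alpha(H)|\le\varepsilon .$$

The idea is that walks of length at least two in $H^*$ can be compared with unfiltered walks, and these longer walks approximately determine the edge count. We use the following form of the box inequality.

**LEMMA C.2.** *Let $Z(y_1,\dots,y_r)$ be a random array on a finite product set, with entries of mean 1 in $[0,B]$. Suppose that, for all but a fraction ζ of the pairs $(y^0,y^1)$, the $2^r$ entries $Z(y_1^{\iota_1},\dots,y_r^{\iota_r})$, $\iota\in\{0,1\}^r$, are independent. Then*
$$\mathbb E\sup\Big|\mathbb E_y\,(Z(y)-1)\prod_{a=1}^r h_a(y)\Big|\le B\zeta^{1/2^r},$$
*where the supremum is over functions with $|h_a|\le1$ and $h_a$ not depending on $y_a$.*

PROOF. Apply Cauchy–Schwarz once in each variable. This bounds the $2^r$th power of the supremum by $\mathbb E_{y^0,y^1}\prod_\iota(Z(y^\iota)-1)$, whose expectation is at most $\zeta B^{2^r}$. Jensen's inequality finishes the proof. ∎

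PROOF OF LEMMA C.1. We choose a small δ in terms of ε and Λ, then $K$, and finally $D$.

Call an error *negligible* if its absolute value is bounded by a function of the filter whose expectation is at most $cR^cD^{-1/c}$, where $c=c(\delta,K)$. The bound must be uniform over the functions $f$ and $h$ used below. The number of such errors will depend only on δ and $K$. By Markov's inequality, a large $C$ makes their sum at most δ with probability at least 1 − ε.

**Step 1: Recording the links.** Let $\Omega^+$ consist of the triples $p=(v,e,x)$, where $(v,x)\in\Omega$ and $e=(e_1,\dots,e_K)$ lists a link at $v$ in each $H_j$. Put
$$\omega_j(p)=R\cdot\mathbf 1[\text{the $j$-slab of $p$ picks }e_j],\qquad\nu=\prod_j\omega_j .$$
The support of ν is in bijection with the kept points. Each $\nu(p)$ has mean 1, and its values at points that pairwise share no slab are independent.

Two random points share a slab with probability at most $K/D$. By Chebyshev's inequality, $\mathbb E[(\nu-1)\mathbf 1_{\Omega'}]$ is therefore negligible for any fixed $\Omega'\subseteq\Omega$. Apply this to Ω and to the points above a largest independent set of $H$. We obtain the size estimate and $\alpha(H^*)\ge\alpha(H)-O(\delta)$. It remains to bound $\alpha(H^*)$ from above.

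A *$j$-step* from $(v,e,x)$ is killed if $e_j$ is a dummy. Otherwise it crosses $e_j$, adds a uniform shift from $S_{j,e_j}$, keeps $e_j$, and redraws all other links uniformly at the new vertex. Its transition matrix $A_j$ is symmetric and substochastic. For a tuple $J=(j_1,\dots,j_k)$, write $A_J=A_{j_1}\cdots A_{j_k}$. Call $J$ *proper* if $k\ge2$ and its entries are distinct. Killed walks contribute zero to all expectations.

The *route* of a walk is its sequence of pairs $(v,e)$. Consider one or more independent walks from a common uniform starting point, and condition on their routes. The shifts are then independent and uniform, and the starting position $x$ is uniform on a coset of $\ker\sigma$. Each $\sigma s$ is determined by the routes. Consequently:

(∗) The sum of $x$ and any specified subset of the shifts is independent of all the shifts.

Call $p\in\Omega^+$ *bad* if $A_j(\prod_{i\ne j}\omega_i)(p)>2$ for some $j$, or if $A_J\nu(p)>2$ for some proper $J$. Each of these quantities has mean at most 1. Two $j$-steps from $p$ with different shifts end in different $i$-slabs for all $i\neq j$. Two $J$-walks from $p$ whose shifts differ in both of the first two steps end at points with no common slab. So each quantity has variance at most $2R^{2K}/D$, and the fraction of bad points is negligible.

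**Step 2: Comparing walks.** On the support of ν, define
$$M_jf=R^{-1}A_j(\nu f),\qquad\langle f,f'\rangle_\nu=\mathbb E[\nu ff'].$$
We claim that for every proper $J$ and every $0\le f\le1$,
$$\langle f,M_Jf\rangle_\nu-\langle\nu f,A_J(\nu f)\rangle\quad\text{is negligible}.\tag{6}$$

Let $p_0,\dots,p_k$ be a $J$-walk with shifts $s_1,\dots,s_k$. The first term of Eq. (6) is
$$\mathbb E\Big[f(p_0)f(p_k)\,R^{-k}\prod_{r=0}^k\nu(p_r)\Big].$$
The only shared slabs are the $j_r$-slabs of consecutive points $p_{r-1},p_r$, and these points have the same link $e_{j_r}$. Since $\omega_j^2=R\omega_j$, the weight $R^{-k}\prod_r\nu(p_r)$ has exactly one factor ω for each distinct slab met by the walk. We must remove the factors of the slabs that contain neither $p_0$ nor $p_k$.

Take the pairs $1\le a<b\le k$ in turn. Condition on the route, on $x+s_b$, and on all shifts other than $s_a$ and $s_b$. By (∗), these two shifts remain independent and uniform. Now $p_0$ depends only on $s_b$, and $p_k$ only on $s_a$. The $i$-slab of $p_r$ depends on both exactly when
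$$a\le r<b\quad\text{and}\quad i\notin\{j_a,j_b\},\tag{7}$$
and in that case the slab determines both shifts.

Let $Z(s_a,s_b)$ be the product of the factors, not yet removed, whose slabs satisfy Eq. (7). Different entries of $Z$ use disjoint sets of slabs, so the entries are independent with mean 1. Every other factor depends on at most one of the two shifts. Lemma C.2, with two variables and $\zeta=2/D$, lets us replace $Z$ by 1 at negligible cost.

The $i$-slab of $p_r$ misses $p_0$ exactly when some $a\le r$ has $j_a\ne i$. It misses $p_k$ exactly when some $b>r$ has $j_b\ne i$. So the process removes precisely the unwanted factors and leaves $\nu(p_0)\nu(p_k)$. This proves Eq. (6).

**Step 3: From edges to longer walks.** Choose a polynomial $Q(t)=\sum_{k=2}^{k_1}c_kt^k$ with $|Q(t)-t|\le\delta$ on $[-2,2]$. To obtain one, approximate $t/(t^2+\delta^2)$ by a polynomial and multiply by $t^2$. Define the symmetric operator
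$$U=\sum_{k=2}^{k_1}c_k\ \mathbb E_{J\text{ proper},\,|J|=k}\,A_J .$$

Let $f$ be the indicator of an independent set of $H^*$. Form $M_j'$ from $M_j$ by zeroing the rows and columns of bad points, and put $M'=\frac1K\sum_jM_j'$. The row sum of $M_j$ at a kept point $p$ is $A_j(\prod_{i\ne j}\omega_i)(p)$. So each $M'_j$ is symmetric and nonnegative with norm at most 2.

Independence gives $\langle f,M'f\rangle_\nu=0$, and hence $|\langle f,Q(M')f\rangle_\nu|\le\delta\,\mathbb E\nu$. Expand the powers of $M'$. Restricting to proper tuples costs $O_\delta(1/K)\,\mathbb E\nu$, and restoring the bad points has negligible cost. Eq. (6) now gives, for large $K$,
$$\langle\nu f,U(\nu f)\rangle=O(\delta).\tag{8}$$

**Step 4: A dense model.** Let $\mathcal T$ be the set of functions $\phi=c+Uh$ with $c\in[-1,1]$ and $|h|\le\nu+1$. It is compact, convex and closed under negation. Writing $\phi_+=\max(\phi,0)$, the minimax theorem gives
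$$\min_{g:\Omega^+\to[0,1]}\ \max_{\phi\in\mathcal T}\langle\nu f-g,\phi\rangle=\max_{\phi\in\mathcal T}\big(\langle\nu f,\phi\rangle-\mathbb E\phi_+\big)\le\max_{\phi\in\mathcal T}\mathbb E[(\nu-1)\phi_+].\tag{9}$$

Outside the bad points we have $|A_Jh|\le3$ for proper $J$, and so $|\phi|\le B:=1+3\sum_k|c_k|$. Everywhere we have $|\phi|\le BR^K$. Approximate $t_+$ within δ on $[-B,B]$ by a polynomial depending only on δ. Substituting it into Eq. (9) costs $\delta\,\mathbb E(\nu+1)$ plus a negligible error.

Expanding the polynomial gives a linear combination of terms
$$\mathbb E\Big[(\nu-1)\prod_{a=1}^rA_{J_a}h\Big],\tag{10}$$
each averaged over independent proper tuples $J_a$ of prescribed lengths. The coefficients and $r$ are bounded in terms of δ. The case $r=0$ is negligible by Step 1. The tuples overlap with probability $O_\delta(1/K)$. Since Eq. (10) is always at most $3^r\mathbb E(\nu+1)$ in absolute value, up to a negligible error, overlaps contribute $O_\delta(1/K)$.

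For disjoint tuples, write Eq. (10) as an expectation over $r$ walks from one starting point. Condition on their routes and on $z=x+\sum s$, the sum being over all their shifts. Let $y_a$ be the list of shifts of walk $a$. By (∗), the $y_a$ remain independent and uniform.

The endpoint of walk $a$ does not depend on $y_a$, while ν is evaluated at the position $z+\sum s$. Suppose that $y^0$ and $y^1$ differ in every shift, which fails with probability at most $K/D$. Since $|J_a|\ge2$, any two of the resulting $2^r$ positions differ in at least two coordinates, so they share no slab. By Lemma C.2, Eq. (10) is negligible.

Thus Eq. (9) is $O(\delta)$ for large $K$. Let $g$ attain the minimum. The tests $\pm1$ and $\pm U(\nu f+g)$, together with Eq. (8), give
$$\mathbb Eg=\mathbb E[\nu f]+O(\delta),\qquad\langle g,Ug\rangle=O(\delta).$$
With $A=\frac1K\sum_jA_j$, we have $\|U-Q(A)\|=O_\delta(1/K)$ and $\|Q(A)-A\|\le\delta$. Hence $\langle g,Ag\rangle=O(\delta)$.

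**Step 5: Forgetting the links.** Let $\bar g=\mathbb E[g\mid v,x]$ and $g_j=\mathbb E[g\mid v,x,e_j]$. The functions $g_j-\bar g$ are orthogonal projections of $g$ onto mutually orthogonal subspaces, so $\sum_j\|g_j-\bar g\|^2\le1$. Moreover,
$$\langle g,A_jg\rangle=\langle g_j,A_jg_j\rangle,\qquad\langle\bar g,A_j\bar g\rangle=\langle\bar g,W_j\bar g\rangle .$$
It follows that $\langle\bar g,W\bar g\rangle\le\langle g,Ag\rangle+2/\sqrt K=O(\delta)$. By (F2), the density of our independent set in $H^*$ satisfies
$$\mathbb E[\nu f]/\mathbb E\nu\le\alpha(H)+O((1+\Lambda)\delta).$$
This holds for all independent sets at once. Every requirement on $K$ depended only on δ, so the lemma follows. ∎

### C.2. Proof of Theorem 5.2

PROOF. We may assume that ε is small, and it suffices to obtain error and failure probability $O(\varepsilon)$. To check (F2), we use the following fact. For any graph $H=(V,E)$ and any $\psi:V\to[0,1]$,
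$$\sum_v\psi(v)-\sum_{uv\in E}\psi(u)\psi(v)\le\alpha(H)|V|.\tag{11}$$
Indeed, select each $v$ independently with probability $\psi(v)$, then delete one endpoint of each selected edge.

**Stage 1: Placing the edges along lines.** Let $G$ have $N$ vertices. Use the frame with $L$ coordinates, σ = 0 and every $H_j=G$. Let $S_{j,uv}$ contain all nonzero vectors supported on coordinate $j$. Then $D=|Y|-1$, and (F1) holds for $L\ge2$.

For (F2), choose $j$ and all coordinates other than the $j$th uniformly. Assign the $j$th coordinates by a uniformly random injection $V(G)\to Y$. This gives each vertex $v$ a uniform position $x(v)$ and maps each edge to a uniform move above it. Averaging Eq. (11) with $\psi(v)=g(v,x(v))$ proves (F2) with $\Lambda=\Delta/2$.

Lemma C.1 therefore applies with a constant $L$ and with $|Y|\ge N$ polynomial in $N$. We obtain a graph $G_1$ with $(1\pm\varepsilon)N^{1-L}|Y|^L$ vertices and $|\alpha(G_1)-\alpha(G)|\le\varepsilon$.

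**Stage 2: Bounding the number of points per line.** Put $c=20L/\varepsilon^3$ and $\mu=c|Y|^{L-1}$. Sample the vertices of $G_1$ independently with probability $\rho=cN^{L-1}/|Y|$. We choose $Y$ in Stage 1 large enough that $\rho\le\varepsilon^2$.

Let χ choose one endpoint of the picked link in each slab that picked one. Let $I_\chi$ be the set of kept points whose vertex is chosen in all their slabs. Each $I_\chi$ is independent in $G_1$. Conversely, two kept points in one slab are adjacent whenever their vertices and their positions both differ. So every independent set with distinct positions lies in some $I_\chi$.

There are at most $2^{L|Y|^{L-1}}$ choices of χ. By Bernstein's inequality, a fixed $I\subseteq V(G_1)$ retains $\rho|I|\pm\varepsilon\mu$ points except with probability $2e^{-\varepsilon^2\mu/5}$. With probability at least 1 − ε, this estimate holds simultaneously for all $I_\chi$, for $V(G_1)$, and for one largest independent set.

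Now delete every sampled point that shares its position with another. Also delete every sampled point that has more than $2cL/\varepsilon^2$ sampled points at other positions in one of its slabs.

To count the deletions, we average over both the filter and the sampling. The expected sample size is μ. Given that a point is sampled, the first kind of deletion has probability at most $\rho\le\varepsilon^2$. In each of its slabs there are at most $2|Y|$ candidates at other positions. Each passes its other $L-1$ slabs and is sampled with probability $N^{1-L}\rho$, so their expected number is at most $2c$. By Markov's inequality, the second kind of deletion has probability at most $\varepsilon^2$. Hence at most εμ points are deleted, except with probability 2ε.

The remaining graph $G_2$ satisfies $\alpha(G_2)=\alpha(G)\pm O(\varepsilon)$. Write $\Sigma=Y$, and let $\Phi(v)\in\Sigma^L$ be the position of $v\in V(G_2)$. Every edge changes exactly one coordinate of Φ. Every axis-parallel line contains at most $N_2=\lceil1+2cL/\varepsilon^2\rceil$ vertices, a constant.

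**Stage 3: Making the subgraph induced.** Vertices of $G_2$ on a common line need not be adjacent. We separate such pairs with a second frame, for $H=G_2$.

Take $K=LK'$ coordinates, indexed by $(i,k)\in[L]\times[K']$, each with values in $\Sigma^D$ for a new constant $D$. A position is thus a word $(x_{i,k,b})$ of length $KD$ over Σ. Define
$$(\sigma x)_i=\sum_{k,b}x_{i,k,b}.$$
Let $H_{(i,k)}$ consist of the edges that change $\Phi_i$. The $D$ shifts of such an edge $uv$ put $\Phi_i(u)+\Phi_i(v)$ in one slot $(i,k,b)$, $b\in[D]$, and zero elsewhere.

An $(i,k)$-slab determines all coordinates of $\Phi(v)$ except the $i$th. We may therefore use $N_2$ for both frame parameters $N$ and Δ. A slab contains at most a fraction $|\Sigma|^{D+L-KD}$ of the points, so (F1) holds when $K\ge L+2$.

For (F2), choose one uniform slot $(i,k_i,b_i)$ for each $i$, and fill all other slots uniformly. For each $v$, the equation $\sigma x=\Phi(v)$ determines a unique completion $x(v)$. This completion is uniform above $v$ and independent of the chosen slots. Each edge maps to a uniform move above it. Averaging Eq. (11) proves (F2) with $\Lambda=LN_2/2$.

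Lemma C.1 now applies with constants $K'$ and $D$. It gives a graph $G_3$ of polynomial size with $\alpha(G_3)=\alpha(G)\pm O(\varepsilon)$. Let $P\subseteq\Sigma^{KD}$ be its set of positions.

Every move changes exactly one letter. Conversely, suppose that kept points $(u,x)$ and $(v,x')$ have words differing in at most one letter. They share a $j$-slab for some $j$, so both $u$ and $v$ are endpoints of its picked link. If $u=v$, then $\sigma(x+x')=0$ forces $x=x'$. Otherwise $uv\in H_j$ and $\sigma(x+x')=\Phi(u)+\Phi(v)\ne0$, so $x+x'\in S_{j,uv}$.

Thus distinct kept points have distinct words, and the Hamming graph on $P$ is exactly $G_3$. All three stages run in polynomial time. ∎

### C.3. Proof of Theorem 5.1

PROOF. We use the following consequence of Alon et al. [1995]. For every constant $C$ there is a constant Δ such that approximating the independence number within a factor $C$ is NP-hard on graphs of maximum degree at most Δ.

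Given $P\subseteq\Sigma^\ell$, create one aspect for each word of $P$, together with $|P|$ documents, and let all weights be 1. The snippet of $p$ contains one term $(S,p|_S)$ for each $S\subseteq[\ell]$. Words at Hamming distance $d$ share $2^{\ell-d}$ of their $2^\ell$ terms, so their cosine similarity is $2^{-d}$.

Run the supposed algorithm for every $n\le|P|$. Let $I_n$ be the set of ranked aspects with redundancy below 1/2. This is an independent set, and the ranking has value at most $|I_n|+ne^{-\gamma/2}$. For $n=\alpha(P)|P|$ we have $\mathrm{OPT}\ge ne^{-\gamma/4}$, and hence
$$\mathbb E|I_n|\ge(e^{-\gamma/4}+\varepsilon)e^{-\gamma/4}n-e^{-\gamma/2}n=\varepsilon e^{-\gamma/4}n .$$
A constant number of repetitions therefore approximates $\alpha(P)$ within a factor $2e^{\gamma/4}/\varepsilon$, with probability at least 0.99.

A graph $G$ of maximum degree at most Δ has $\alpha(G)\ge1/(\Delta+1)$. Apply Theorem 5.2 with error $1/(10(\Delta+1))$. We obtain a bounded-error polynomial-time algorithm that approximates $\alpha(G)$ within a factor $O(e^{\gamma/4}/\varepsilon)$. This factor does not depend on Δ, so NP ⊆ BPP. ∎

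*Remark.* If arbitrary similarities in [0, 1] were allowed, we could use the adjacency matrix of $G$ directly. For $n=\alpha(G)|V(G)|$ we would have OPT = $n$, and a ranking would have value at most $|I_n|+ne^{-\gamma}$. The same argument then excludes the ratio $e^{-\gamma}+\varepsilon$.
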